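# A Simple Proof of the Exactly Tight Binary Jensen-Shannon Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2025) showed that, for bounded losses, the expected population risk can be recovered exactly from the expected empirical risk and the mutual information of binarized losses, by inverting the binary Jensen-Shannon divergence. Their proof derives a variational inequality, averages it by convexity, examines when each step is an equality, and then passes from binary to bounded losses. This paper gives a shorter proof that binarizes first. The exactly tight theorem then needs only the entropy of a Bernoulli variable and the sign of one derivative. The accompanying hypothesis-based and prediction-based bounds follow from a single use of $\log t\le t-1$. We use neither the Donsker-Varadhan formula, exponential moment bounds nor joint convexity. The argument also replaces permutation invariance by a weaker condition, which we show to be necessary whenever the population risk is below one.

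## 1. Introduction

Information-theoretic bounds control the generalization error of a learning algorithm by the dependence between its output and its training data (Russo & Zou, 2019; Xu & Raginsky, 2017). They have been sharpened by treating samples individually (Bu et al., 2020), by introducing a supersample (Steinke & Zakynthinou, 2020), and by replacing the hypothesis with its losses (Hellström & Durisi, 2022; Wang & Mao, 2023).

Dong et al. (2025) carried this progression to an equality. For losses in $[0,1]$ and a permutation-invariant algorithm whose empirical risk $L_n$ is at most its population risk $L_\mu$, their main result states that

$$L_\mu=d_{\mathrm{JS}}^{-1}\Big(L_n,\frac1n\sum_{i=1}^n I(\bar L_i^0;U_i)\Big).$$

Here $d_{\mathrm{JS}}$ is the binary Jensen-Shannon (JS) divergence, $\bar L_i^0$ is a randomly rounded loss, and $U_i$ records whether the corresponding sample was used for training. This is their Corollary 3.10, which contains their Theorem 3.9 as the case of binary losses.

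Their analysis rests on a lemma comparing $d_{\mathrm{JS}}$ with mutual information, proved through a relaxed binary KL divergence and the Donsker-Varadhan formula. The later extension of this lemma by Lu et al. (2026) takes the same route.

In this paper, we move the rounding from the last step of the argument to the first. After rounding, $d_{\mathrm{JS}}(L_n\,\|\,L_\mu)$ is itself the mutual information between two bits. Exact tightness is this identity, and the upper bounds express that the rounded loss is no more informative than the variables from which it is computed. The tools are classical, and Section 5 gives their sources. Our contributions are as follows:

- We prove the exactly tight theorem directly for bounded losses, without first proving any upper bound (Theorem 3.7).
- We prove the underlying lemma from $\log t\le t-1$ (Lemma 3.1). The hypothesis-based and prediction-based bounds are each one substitution into it (Theorems 3.2 and 3.4).
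- We determine the symmetry that exact tightness requires, and give a version that requires none (Proposition 3.8).
- We recover the extensions to unbounded losses, $f$-information and Wasserstein distance (Corollary 3.9 and Theorem 4.1).

*Table 1: Ingredients of the two proofs.*

| Step | Dong et al. (2025) | This paper |
|---|---|---|
| Exact tightness | Upper bound, its equality case for binary losses, then transfer to bounded losses | One entropy computation |
| Underlying lemma | Relaxed binary KL and its duality, Jensen's inequality, Donsker-Varadhan, an exponential moment bound | $\log t\le t-1$ |
| Averaging over samples | Joint convexity, applied separately for each bound | The index is part of the observation |
| Inversion and square-root bound | Convexity and Pinsker's inequality | One derivative |

## 2. Preliminaries

We keep the notation of Dong et al. (2025). The law of $X$ is $P_X$, entropy is $H$, and mutual information is $I$ (see Appendix A). Logarithms are natural and $0\log0=0$. We write $h(p)=-p\log p-(1-p)\log(1-p)$ for the entropy of $\mathrm{Bern}(p)$.

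### 2.1. Generalization Error

An algorithm $P_{W|\mathbf Z}$ maps a dataset $\mathbf Z=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $W$. For a measurable loss $\ell\ge0$, define

$$r_i\triangleq\mathbb E[\ell(W,Z_i)],\qquad L_n\triangleq\frac1n\sum_{i=1}^n r_i,\qquad L_\mu\triangleq\mathbb E[\ell(W,Z)],$$

where $Z\sim\mu$ is independent of $W$. The expected generalization error is $\overline{\mathrm{gen}}=L_\mu-L_n$.

### 2.2. Supersample Setting

Draw $2n$ independent samples $\widetilde Z_i=(\widetilde Z_i^0,\widetilde Z_i^1)$, $1\le i\le n$, from $\mu$, and independently draw $U\sim\mathrm{Unif}(\{0,1\}^n)$. The algorithm is trained on $(\widetilde Z_i^{U_i})_{i=1}^n$, and we set $L_i^0=\ell(W,\widetilde Z_i^0)$.

Given any value of $U$, the selected and unselected samples form two independent draws from $\mu^n$, and the algorithm sees only the first. Hence $(W,\widetilde Z_i^0)$ has law $P_{W,Z_i}$ given $U_i=0$ and law $P_W\otimes\mu$ given $U_i=1$. In particular,

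$$\mathbb E[L_i^0\mid U_i=0]=r_i,\qquad \mathbb E[L_i^0\mid U_i=1]=L_\mu.\tag{1}$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Since $P(J=i,U_J=u)=\frac1{2n}$, the bit $U_J$ is fair and independent of $J$. Averaging Eq. (1) gives

$$\mathbb E[L_J^0\mid U_J=0]=L_n,\qquad \mathbb E[L_J^0\mid U_J=1]=L_\mu.\tag{2}$$

The binarized loss is $\bar L_i^0=\lfloor L_i^0+D_i\rfloor$, where the $D_i\sim\mathrm{Unif}[0,1)$ are fresh independent variables. For $a\in[0,1]$ we have $\lfloor a+D_i\rfloor=\mathbb 1_{D_i\ge1-a}\sim\mathrm{Bern}(a)$. Thus, for losses in $[0,1]$, $\bar L_i^0$ is a bit, and Eqs. (1) and (2) also hold for the binarized losses.

### 2.3. Binary JS Divergence

Let $d_{\mathrm{KL}}(p\,\|\,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $p,q\in[0,1]$ and $m=\frac{p+q}2$, expanding the logarithms gives

$$d_{\mathrm{JS}}(p\,\|\,q)\triangleq\tfrac12d_{\mathrm{KL}}(p\,\|\,m)+\tfrac12d_{\mathrm{KL}}(q\,\|\,m)=h(m)-\tfrac12h(p)-\tfrac12h(q).\tag{3}$$

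This function is continuous, symmetric, and zero at $p=q$. Since $h''(t)=-\frac1{t(1-t)}$, for $p<q<1$ we have

$$\frac{\partial}{\partial q}d_{\mathrm{JS}}(p\,\|\,q)=\frac{h'(m)-h'(q)}2=\frac12\int_m^q\frac{\mathrm dt}{t(1-t)}>0.\tag{4}$$

Its inverse is defined by $d_{\mathrm{JS}}^{-1}(p,c)\triangleq\sup\{q\in[0,1]:d_{\mathrm{JS}}(p\,\|\,q)\le c\}$.

## 3. Generalization Bounds via Randomized Rounding

We start with Lemma 3.1 of Dong et al. (2025), with an intermediate term inserted. This term is what makes the proof short.

**Lemma 3.1.** *Let $Y\sim\mathrm{Bern}(\frac12)$, let $X$ be any random variable, and let $g$ be measurable with $g(X)\in[0,1]$ almost surely. Put $p_y=\mathbb E[g(X)\mid Y=y]$ and $B=\lfloor g(X)+D\rfloor$, where $D\sim\mathrm{Unif}[0,1)$ is independent of $(X,Y)$. Then*

$$d_{\mathrm{JS}}(p_0\,\|\,p_1)=I(B;Y)\le I(X;Y).$$

*Equality holds if $g$ is invertible and $g(X)\in\{0,1\}$ almost surely.*

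The identity is Eq. (3) read as $H(B)-H(B|Y)$. The inequality is $\log t\le t-1$ applied to a ratio of two posterior probabilities of $Y$. The main theorem is proved in full in Section 3.3.1, and all other proofs are in Appendix B.

### 3.1. A Hypothesis-based Generalization Bound

Take $Y=U_J$, $X=(W,\widetilde Z_J^0,J)$ and $g(X)=L_J^0$. By Eq. (2), the two conditional means are already $L_n$ and $L_\mu$, so no convexity argument is needed.

**Theorem 3.2.** (Theorem 3.2, Dong et al. (2025)) *For losses in $[0,1]$,*

$$d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le\frac1n\sum_{i=1}^nI(W;U_i|\widetilde Z_i^0).$$

The integrand in Eq. (4) is at least $4$, which also yields the square-root form.

**Corollary 3.3.** (Corollary 3.3, Dong et al. (2025)) *For losses in $[0,1]$,*

$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{2I(W;U_i|\widetilde Z_i^0)}.$$

### 3.2. A Prediction-based Generalization Bound

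Keeping $Y=U_J$ and observing only $X=(L_J^0,J)$ gives the second bound.

**Theorem 3.4.** (Theorem 3.6, Dong et al. (2025)) *For losses in $[0,1]$,*

$$d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le\frac1n\sum_{i=1}^nI(L_i^0;U_i).$$

*The same holds with $\bar L_i^0$ in place of $L_i^0$.*

### 3.3. Exactly Tight Generalization Bounds

We now turn to the main theorem, which uses two assumptions.

**Assumption 3.5.** $L_n\le L_\mu$.

**Assumption 3.6.** $r_i=L_n$ for every $i$.

The first is Assumption 3.7 of Dong et al. (2025). The second follows from their Assumption 3.8 (permutation invariance), which requires $P_{W,U_i,\widetilde Z_i}$ to be the same for all $i$. Indeed, this law determines $r_i=\mathbb E[\ell(W,\widetilde Z_i^{U_i})]$.

#### 3.3.1. Bounded Loss Function

**Theorem 3.7.** (Theorem 3.9 and Corollary 3.10, Dong et al. (2025)) *For losses in $[0,1]$, under Assumptions 3.5 and 3.6,*

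$$L_\mu=d_{\mathrm{JS}}^{-1}\Big(L_n,\frac1n\sum_{i=1}^nI(\bar L_i^0;U_i)\Big).\tag{5}$$

*For losses in $\{0,1\}$, the same holds with $L_i^0$ in place of $\bar L_i^0$.*

*Proof.* There are three steps.

1. By Eq. (1) and Assumption 3.6, the bit $\bar L_i^0$ is $\mathrm{Bern}(L_n)$ given $U_i=0$ and $\mathrm{Bern}(L_\mu)$ given $U_i=1$.
2. Since $U_i$ is fair, for every $i$,
$$I(\bar L_i^0;U_i)=H(\bar L_i^0)-H(\bar L_i^0|U_i)=h\Big(\frac{L_n+L_\mu}2\Big)-\frac{h(L_n)+h(L_\mu)}2=d_{\mathrm{JS}}(L_n\,\|\,L_\mu).$$
3. By Eq. (4) and continuity, $q\mapsto d_{\mathrm{JS}}(L_n\,\|\,q)$ is strictly increasing on $[L_n,1]$. This interval contains $L_\mu$ by Assumption 3.5. So $L_\mu$ is the largest $q\in[0,1]$ with $d_{\mathrm{JS}}(L_n\,\|\,q)\le d_{\mathrm{JS}}(L_n\,\|\,L_\mu)$, which is Eq. (5).

For binary losses, $\bar L_i^0=L_i^0$. □

Assumption 3.6 enters only in the first step. The next result shows that it can be dropped if the samples are pooled before the mutual information is taken, whereas Eq. (5) needs it.

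**Proposition 3.8.** *Let the losses lie in $[0,1]$.*

*(a) Under Assumption 3.5 alone, $L_\mu=d_{\mathrm{JS}}^{-1}\big(L_n,I(\bar L_J^0;U_J)\big)$.*

*(b) If $L_\mu<1$ and Eq. (5) holds, then Assumptions 3.5 and 3.6 both hold.*

#### 3.3.2. Unbounded Loss Function

A nonnegative loss is the sum of its layers $\ell_j=\min\{1,\max\{0,\ell-j+1\}\}$, $j\ge1$. Let $\delta_jL_n$ and $\delta_jL_\mu$ be the two expected risks for $\ell_j$, and let $\delta_j\bar L_i^0=\mathbb 1_{\bar L_i^0\ge j}$. This indicator is the binarization of the $j$-th layer, so these risks agree with the truncated risks of Dong et al. (2025), and Theorem 3.7 applies layer by layer.

**Corollary 3.9.** (Corollary 3.12, Dong et al. (2025)) *If the algorithm is permutation invariant and $\delta_jL_n\le\delta_jL_\mu$ for all $j\ge1$, then*

$$L_\mu=\sum_{j=1}^\infty d_{\mathrm{JS}}^{-1}\Big(\delta_jL_n,\frac1n\sum_{i=1}^nI(\delta_j\bar L_i^0;U_i)\Big).$$

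## 4. Extending beyond KL Divergence

The first step in the proof of Theorem 3.7 determines the whole joint law of $(\bar L_i^0,U_i)$, so other measures of dependence can be read from it as well. Let $f:[0,\infty)\to(-\infty,\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$. Define

$$D_f(P\,\|\,Q)=\mathbb E_Q\Big[f\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)\Big],\qquad I_f(X;Y)=D_f(P_{X,Y}\,\|\,P_X\otimes P_Y).$$

With $m=\frac{p+q}2$, set

$$d_{f\text{-JS}}(p\,\|\,q)=\tfrac12D_f\big(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(m)\big)+\tfrac12D_f\big(\mathrm{Bern}(q)\,\|\,\mathrm{Bern}(m)\big).$$

Let $\mathbb W$ denote the Wasserstein distance of order one on the real line.

**Theorem 4.1.** (Theorem 4.2 and Corollary 4.3, Dong et al. (2025)) *For losses in $[0,1]$, under Assumption 3.6,*

$$d_{f\text{-JS}}(L_n\,\|\,L_\mu)=\frac1n\sum_{i=1}^nI_f(\bar L_i^0;U_i),\qquad|\overline{\mathrm{gen}}|=\frac2n\sum_{i=1}^n\mathbb E_{U_i}\Big[\mathbb W\big(P_{\bar L_i^0|U_i},P_{\bar L_i^0}\big)\Big].$$

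## 5. Related Works and Limitations

The bounds proved here and the binarized loss are due to Dong et al. (2025). The Bernoulli identity on which we rely also appears in their paper, within the equality case of their Lemma 3.1 and as their Lemma 4.1. It is the two-point case of the entropy form of the JS divergence (Lin, 1991). Wang & Mao (2023) had earlier viewed a single 0-1 loss as the output of a binary channel with input $U_i$, and used a loss-difference channel to obtain an exact formula for interpolating algorithms. Lu et al. (2026) extend the binary JS approach to leave-$m$-out supersamples, and prove their version of the lemma (their Lemma 4) by the variational method.

Combining randomized rounding with data processing is a known device. Garivier et al. (2019) use it for KL divergence, and Gerchinovitz et al. (2020, Corollary 2) give the resulting inequality for all $f$-divergences. The inequality in Lemma 3.1 is a special case of theirs. We prove it directly, by the textbook argument for Gibbs' inequality. Liu et al. (2026) apply data processing to indicators of events to derive generalization bounds, and list a binary JS inequality among their results.

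The random index corresponds to the average joint distribution of Aminian et al. (2022), and is related to the random subsets of Negrea et al. (2019). Dong et al. (2025) also pool samples across indices when estimating mutual information in their experiments. What we add is the arrangement of these ideas into a proof without the variational and convexity steps, together with the weaker symmetry assumption and Proposition 3.8.

The proof also shows a limitation of the theorem. Under its assumptions and for known $L_n$, the quantity $I(\bar L_i^0;U_i)$ is a one-to-one function of $L_\mu$, so determining it is equivalent to determining the population risk. In addition, all results here concern expectations, and Corollary 3.9 keeps the original ordering condition on every layer.

## 6. Conclusion

The binary JS divergence between the empirical and population risks is the mutual information between a rounded loss and a membership bit. Starting from this identity, the exactly tight theorem of Dong et al. (2025) follows by inverting an increasing function, and their upper bounds follow from one elementary inequality.

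## A. Prerequisite Definitions and Lemmas

**Definition A.1.** (Mutual Information with a Bit) For $Y\in\{0,1\}$ and any random variable $X$, write $\pi_X(y)=P(Y=y\mid X)$. Then $\pi_X(Y)>0$ almost surely, and

$$H(Y|X)=-\mathbb E[\log\pi_X(Y)]=\mathbb E[h(\pi_X(1))]\in[0,\log2].$$

Mutual information and conditional mutual information are given by

$$I(X;Y)=H(Y)-H(Y|X),\qquad I(X;Y|S)=H(Y|S)-H(Y|X,S).$$

In particular, $I(X;Y|S)=I(X,S;Y)$ when $S$ is independent of $Y$. If $X$ is also a bit, Bayes' rule gives the usual symmetric form $I(X;Y)=H(X)-H(X|Y)$.

**Lemma A.2.** (Random Index) *Let $X_1,\dots,X_n$ take values in a common space, with $J$ independent of $(X_1,\dots,X_n,U)$. Then*

$$I(X_J,J;U_J)=\frac1n\sum_{i=1}^nI(X_i;U_i).$$

*Proof.* Given $J=i$, the pair $(X_J,U_J)$ has the law of $(X_i,U_i)$. Hence $H(U_J|X_J,J)=\frac1n\sum_iH(U_i|X_i)$. Subtract both sides from $\log2$. □

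## B. Omitted Proofs

**Lemma 3.1 (Restate).** *With $Y$ fair, $p_y=\mathbb E[g(X)\mid Y=y]$ and $B=\lfloor g(X)+D\rfloor$, we have $d_{\mathrm{JS}}(p_0\,\|\,p_1)=I(B;Y)\le I(X;Y)$. Equality holds if $g$ is invertible and $g(X)$ is almost surely binary.*

*Proof.* Given $Y=y$, the bit $B$ is $\mathrm{Bern}(p_y)$. By Eq. (3),

$$I(B;Y)=H(B)-H(B|Y)=d_{\mathrm{JS}}(p_0\,\|\,p_1).$$

Let $T=\pi_B(Y)/\pi_X(Y)$. Given $(X,D)$, the bit $B$ is fixed, and $Y$ has law $\pi_X$ because $D$ is independent of $(X,Y)$. Therefore

$$\mathbb E[T\mid X,D]=\sum_{y:\,\pi_X(y)>0}\pi_B(y)\le1.$$

Using $\log t\le t-1$,

$$I(B;Y)-I(X;Y)=\mathbb E[\log T]\le\mathbb E[T]-1\le0.\tag{6}$$

If $g$ is invertible and $g(X)$ is binary, then $B=g(X)$ and $X$ determine each other almost surely. Thus $T=1$ almost surely and equality holds. □

**Theorem 3.2 (Restate).** *For losses in $[0,1]$, $d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le\frac1n\sum_iI(W;U_i|\widetilde Z_i^0)$.*

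*Proof.* Apply Lemma 3.1 with $Y=U_J$, $X=(W,\widetilde Z_J^0,J)$ and $g(w,z,i)=\ell(w,z)$. By Eq. (2) and Lemma A.2,

$$d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le I(W,\widetilde Z_J^0,J;U_J)=\frac1n\sum_{i=1}^nI(W,\widetilde Z_i^0;U_i).$$

Each summand equals $I(W;U_i|\widetilde Z_i^0)$, since $\widetilde Z_i^0$ is independent of $U_i$. □

**Corollary 3.3 (Restate).** *For losses in $[0,1]$, $|\overline{\mathrm{gen}}|\le\frac1n\sum_i\sqrt{2I(W;U_i|\widetilde Z_i^0)}$.*

*Proof.* Since $t(1-t)\le\frac14$, the derivative in Eq. (4) is at least $2(q-m)=q-p$. Integration, continuity and symmetry give $d_{\mathrm{JS}}(p\,\|\,q)\ge\frac12(q-p)^2$ on $[0,1]^2$. By Eq. (1) and Lemma 3.1 with $X=(W,\widetilde Z_i^0)$, $Y=U_i$ and $g=\ell$,

$$\tfrac12(L_\mu-r_i)^2\le d_{\mathrm{JS}}(r_i\,\|\,L_\mu)\le I(W;U_i|\widetilde Z_i^0).$$

The claim follows from $|\overline{\mathrm{gen}}|\le\frac1n\sum_i|L_\mu-r_i|$. □

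**Theorem 3.4 (Restate).** *For losses in $[0,1]$, $d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le\frac1n\sum_iI(L_i^0;U_i)$, and likewise for $\bar L_i^0$.*

*Proof.* Apply Lemma 3.1 with $Y=U_J$, with $X=(L_J^0,J)$ or $X=(\bar L_J^0,J)$, and with $g$ the first coordinate. Eq. (2) identifies the left side, and Lemma A.2 identifies the right side. □

**Proposition 3.8 (Restate).** *Let the losses lie in $[0,1]$. (a) Under Assumption 3.5, $L_\mu=d_{\mathrm{JS}}^{-1}(L_n,I(\bar L_J^0;U_J))$. (b) If $L_\mu<1$, then Eq. (5) implies Assumptions 3.5 and 3.6.*

*Proof.* (a) Repeat the proof of Theorem 3.7 with $J$ in place of $i$. Its first step is now Eq. (2), which needs no symmetry.

(b) Let $c=\frac1n\sum_iI(\bar L_i^0;U_i)$. Since $d_{\mathrm{JS}}(L_n\,\|\,L_n)=0\le c$, Eq. (5) gives $L_n\le L_\mu$. If $L_\mu=0$, every $r_i$ is then zero and we are done. Suppose now that $0<L_\mu<1$.

Theorem 3.4 gives $d_{\mathrm{JS}}(L_n\,\|\,L_\mu)\le c$. If this were strict, continuity would give some $q\in(L_\mu,1]$ with $d_{\mathrm{JS}}(L_n\,\|\,q)\le c$, contradicting Eq. (5). Hence Eq. (6) is an equality throughout for $X=(\bar L_J^0,J)$, $B=\bar L_J^0$ and $Y=U_J$. As $\log t<t-1$ for $t\ne1$, we get $T=1$ almost surely.

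For each $i$, the event $\{J=i,\,B=1,\,Y=1\}$ has probability $L_\mu/(2n)>0$. On this event, Bayes' rule gives

$$\pi_X(Y)=\frac{L_\mu}{r_i+L_\mu},\qquad\pi_B(Y)=\frac{L_\mu}{L_n+L_\mu}.$$

These are equal because $T=1$, so $r_i=L_n$. □

**Corollary 3.9 (Restate).** *Under permutation invariance, if $\delta_jL_n\le\delta_jL_\mu$ for all $j\ge1$, then $L_\mu=\sum_{j\ge1}d_{\mathrm{JS}}^{-1}\big(\delta_jL_n,\frac1n\sum_iI(\delta_j\bar L_i^0;U_i)\big)$.*

*Proof.* Considering separately $L_i^0<j-1$, $j-1\le L_i^0\le j$ and $L_i^0>j$, we find

$$\delta_j\bar L_i^0=\mathbb 1_{L_i^0+D_i\ge j}=\lfloor\ell_j(W,\widetilde Z_i^0)+D_i\rfloor.$$

Permutation invariance gives Assumption 3.6 for each $\ell_j$, and Assumption 3.5 holds for $\ell_j$ by hypothesis. By Theorem 3.7, the $j$-th term of the series equals $\delta_jL_\mu$. Since $\sum_j\ell_j=\ell$, monotone convergence gives $\sum_j\delta_jL_\mu=L_\mu$. □

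**Theorem 4.1 (Restate).** *For losses in $[0,1]$, under Assumption 3.6, $d_{f\text{-JS}}(L_n\,\|\,L_\mu)=\frac1n\sum_iI_f(\bar L_i^0;U_i)$ and $|\overline{\mathrm{gen}}|=\frac2n\sum_i\mathbb E_{U_i}[\mathbb W(P_{\bar L_i^0|U_i},P_{\bar L_i^0})]$.*

*Proof.* For every $i$, the conditional laws of $\bar L_i^0$ are $\mathrm{Bern}(L_n)$ and $\mathrm{Bern}(L_\mu)$, and its marginal law is $\mathrm{Bern}(\frac{L_n+L_\mu}2)$. Grouping the terms in the definition of $I_f$ by the value of $U_i$ gives

$$I_f(\bar L_i^0;U_i)=\frac12\sum_{u\in\{0,1\}}D_f\big(P_{\bar L_i^0|U_i=u}\,\big\|\,P_{\bar L_i^0}\big)=d_{f\text{-JS}}(L_n\,\|\,L_\mu).$$

Next, $\mathbb W(\mathrm{Bern}(a),\mathrm{Bern}(b))=|a-b|$. Indeed, every coupling costs at least the absolute difference of the means, and the coupling $(\lfloor a+D\rfloor,\lfloor b+D\rfloor)$ attains this value. Both conditional laws are therefore at distance $\frac12|L_\mu-L_n|$ from the marginal law. Averaging over $i$ proves both identities. □
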